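\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Number of Matrix-Vector Rounds Needed for Perfect Decoding of Quantized Sparse Superposition Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over binary input channels, the state evolution (SE) of sparse superposition codes has no error floor. This suggests that generalized approximate message-passing (GAMP) can recover the whole message at fixed section size. We determine at which iteration this happens, and prove a matching converse. We consider uncoupled i.i.d.\ Gaussian codes with $L$ sections of fixed size, quantized onto a discrete memoryless channel, at rates below the algorithmic threshold. Let $\eps_t$ be the section error rate predicted by SE and fix $\beta\in(0,1)$. As long as $L\eps_{t-1}\ge L^\beta$, GAMP run with the SE variances is error-free at iteration $t$ with probability $e^{-L\eps_t}+o(1)$. Conversely, any decoder that accesses the coding matrix through $t$ rounds of matrix-vector products, at most $\min\{L^{1-\beta},L\eps_t/\ln^2L\}$ in all, makes at least $(1-o(1))L\eps_t$ section errors with high probability. For decoders using $L^{o(1)}$ products, this determines the number of rounds needed for perfect decoding at a fixed rate to within one for all large $L$, and exactly outside sparse windows of lengths. That number is $\log^*L+O(1)$. It also gives the largest rate at which such decoders succeed in a fixed number $t$ of rounds: an explicit constant divided by the $t$-fold logarithm of $L$.
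\end{abstract}

\section{Introduction}
Sparse superposition (SS) codes, due to Barron and Joseph \cite{JB}, were designed for the additive white Gaussian noise channel. They can be decoded by approximate message-passing (AMP) \cite{BK}, which reaches capacity with power allocation \cite{RGV} or spatial coupling \cite{RHV}. Barbier, Dia and Macris \cite{BDM} extended the construction to general memoryless channels, and B\i y\i k, Barbier and Dia \cite{BBD} stated and tested the corresponding decoder, a sectionwise form of GAMP \cite{Rangan}. They found a feature that the Gaussian channel lacks. When the codeword is quantized by a sign, the Fisher information driving state evolution (SE) diverges at zero error, so below the algorithmic threshold SE converges to zero at every section size. In their experiments the error of GAMP falls abruptly to zero, and they conjectured that SE is exact.

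This raises two questions. At which iteration does GAMP remove its last error? Could another iterative decoder finish sooner? Both concern events of probability $1/L$ per section, which the usual theory does not resolve. The guarantee of \cite{LXH} for coupled SS codes bounds the probability of exceeding a positive section error rate. The finite-size analyses \cite{RV,LW,Reeves} control empirical averages or Euclidean distances. The entrywise theory of \cite{Han} requires nonlinearities with bounded derivatives, whereas here the Lipschitz constants can be almost as large as $L$. On the converse side, Bayes AMP is known to be optimal among first-order methods with Lipschitz updates, for a fixed number of iterations and up to an additive $o(1)$ in the error rate \cite{CMW,MW}.

We answer both questions for Gaussian matrices and quantized channels. SE describes GAMP down to the last section error, and the number of remaining errors obeys a Poisson law (Theorem~\ref{thm:gamp}). SE is also a lower bound, round by round and with relative error $o(1)$, for decoders that use a limited number of matrix-vector products and are otherwise unrestricted (Theorem~\ref{thm:conv}). Together these results locate the number of rounds needed for perfect decoding to within one, and exactly outside sparse windows of lengths (Theorem~\ref{thm:rounds}). They also give the sharp trade-off between rate and number of rounds (Theorem~\ref{thm:rate}).

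The closest result we know of is \cite{Query}. It concerns a different task, finding a solution of the random binary perceptron, and shows that $\log^*N-O(1)$ runs of forward products are needed in dimension $N$, nearly matching a construction given there. Our problem has a planted message and channel noise, and we identify the additive term as well. The one-round case of Theorem~\ref{thm:rate} has the order $L\ln L$ of the sample size at which the majority rule learns a binary perceptron exactly \cite{FV}.

Our analysis of GAMP uses the Gaussian conditioning technique of \cite{Bolt,BM}, in the form of a coupling as in \cite{Reeves}. The converse combines orthogonalization, as in \cite{MW}, with a change of measure in the spirit of \cite{SER} and a union bound over a net of scalar parameters, a device that also appears in \cite{Query}.

\section{Sparse superposition codes: Setting}
The \emph{message} $x\in\mathbb{R}^N$, $N=LB$, consists of $L$ independent \emph{sections}, each uniform over the standard basis of $\mathbb{R}^B$. The section size $B\ge2$ is fixed. The \emph{coding matrix} $A\in\mathbb{R}^{M\times N}$ has i.i.d.\ $\N(0,1/L)$ entries and the codeword is $z=Ax$. We write $\alpha=M/L$, so that the rate is $R=\log_2(B)/\alpha$.

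Given $z$, the outputs $y_\mu\sim\Pout(\cdot|z_\mu)$ are independent. We assume throughout that this effective channel is \emph{quantized}: its output alphabet is finite, and $z\mapsto\Pout(\cdot|z)$ is a step function with finitely many jumps and at least one. The locations of the jumps are called \emph{thresholds}. This covers the binary erasure, binary symmetric and Z channels of positive capacity with the sign map, as in \cite{BBD}. More generally it covers any discrete memoryless channel preceded by a scalar quantizer, unless the output is independent of $z$. Outputs that never occur are discarded.

Constants $c,C>0$ depend only on the quantities declared fixed and may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $L\to\infty$. We write $\|\cdot\|$ for the Euclidean norm, and $\Pi_V$, $\Pi_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement. The $t$-fold logarithm is $\ln^{(t)}$, and $\log^*L=\min\{t:\ln^{(t)}L\le1\}$.

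\section{The GAMP decoder and its competitors}
For $0<E\le1$ define
\[
f(y|p,E)=\int \Pout(y|z)\,\N(z|p,E)\,dz,\qquad g(p,y,E)=\partial_p\ln f(y|p,E).
\]
The denoiser $g_{\rm in}$ acts on each section by $[g_{\rm in}(h)]_i=e^{h_i}/\sum_je^{h_j}$. Starting from $h_0=0$ and $g_{-1}=0$, GAMP computes for $t\ge0$
\begin{equation}\label{gamp}
\begin{aligned}
m_t&=g_{\rm in}(h_t), & p_t&=Am_t-E_t\,g_{t-1},\\
g_t&=g(p_t,y,E_t),\qquad & h_{t+1}&=A\T g_t+s_{t+1}m_t,
\end{aligned}
\end{equation}
with $g$ applied componentwise. The decision $\widehat x_t$ selects the largest entry of $h_t$ in each section, and $K_t$ denotes its number of wrong sections. This is Algorithm~1 of \cite{BBD} with two standard changes. It starts from the prior mean, and the variances $\tau^p$ and $\tau^r$ are replaced by their SE values $E_t$ and $1/s_{t+1}$, defined below.

We compare GAMP with the following class. A \emph{$(t,q)$-decoder} knows $y$ and the parameters of the model, and learns about $A$ only through queries. In each of $t$ \emph{rounds} it first makes forward queries $v\mapsto Av$ and then transposed queries $u\mapsto A\T u$. It makes at most $q$ queries in all and then outputs a message. Each query, and the output, may be any measurable and possibly randomized function of $y$ and of all earlier answers, including those of the current round. Thus $t$ iterations of GAMP form a $(t,2t)$-decoder. Some bound on $q$ is necessary, since $N$ queries reveal $A$.

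\section{State evolution and perfect decoding}
\subsection{State evolution}
Suppose one section $S$ is observed as $sS+\sqrt s\,Z$, with $Z\sim\N(0,I_B)$. Its posterior mean is $g_{\rm in}(sS+\sqrt sZ)$. Let $\mmse(s)$ be the corresponding mean square error. The minimal error probability is
\[
\eps(s)=\Prob(H>\sqrt s),\qquad H=\max_{i\ge2}Z_i-Z_1 .
\]
On the channel side, let $(P_u)_{0\le u\le1}$ be a standard Brownian motion and $Y\sim\Pout(\cdot|P_1)$. The averaged Fisher information is $I(E)=\E[g(P_{1-E},Y,E)^2]$. The SE recursion of \cite{BDM,BBD} reads
\begin{equation}\label{se}
s_0=0,\qquad E_t=\mmse(s_t),\qquad s_{t+1}=\alpha I(E_t).
\end{equation}
In particular $E_0=1-1/B$. The predicted section error rate is $\eps_t=\eps(s_t)$.

Let $\alpha_{\rm GAMP}$ be the infimum of those $\alpha$ for which $\mmse(\alpha I(E))<E$ on $(0,E_0]$. It is finite by Lemma~\ref{lem:scalar} below, and $R_{\rm GAMP}=\log_2(B)/\alpha_{\rm GAMP}$ is the \emph{algorithmic threshold}. We fix $\alpha_0>\alpha_{\rm GAMP}$ and allow $\alpha$ to depend on $L$, subject to
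\begin{equation}\label{standing}
\alpha_0\le\alpha\le\ln^2L .
\end{equation}

\subsection{Main results}
In the first two theorems $t\ge1$ and $q\ge1$ may also depend on $L$.

\begin{theorem}[SE is exact down to the last error]\label{thm:gamp}
Assume \eqref{standing}, fix $\beta\in(0,1)$ and suppose that $L\eps_{t-1}\ge L^\beta$. Then
\[
\Prob(\widehat x_t=x)=e^{-L\eps_t}+o(1).
\]
If $L\eps_t\to\lambda<\infty$, then $K_t$ converges in law to a Poisson variable of mean $\lambda$. If $L\eps_t\to\infty$, then $K_t/(L\eps_t)\to1$ in probability.
\end{theorem}

\begin{theorem}[SE is a lower bound]\label{thm:conv}
Assume \eqref{standing}, fix $\beta,\gamma\in(0,1)$ and suppose that $q\le\min\{L^{1-\beta},L\eps_t/\ln^2L\}$. Then, uniformly over $(t,q)$-decoders, the output has at least $(1-\gamma)L\eps_t$ wrong sections w.h.p.
\end{theorem}

At a fixed rate these results give the number of rounds.

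\begin{theorem}[Rounds at a fixed rate]\label{thm:rounds}
Fix $R<R_{\rm GAMP}$ and $\beta\in(0,1)$, and let $t_L=\min\{t:L\eps_t<L^\beta\}$. Then $t_L=\log^*L+O(1)$, and the following hold.
\begin{itemize}
\item[(a)] Every $(t_L-1,L^{\beta/2})$-decoder outputs a wrong message w.h.p.
\item[(b)] GAMP outputs $x$ at iteration $t_L$ w.h.p., when $L\to\infty$ outside the windows $[\eps_t^{-1/(1+\beta)},\eps_t^{-1/(1-\beta)}]$, $t\ge1$.
\item[(c)] Without restriction on $L$, GAMP run on a suitable deterministic subset of the rows outputs $x$ w.h.p.\ at a prescribed iteration, equal to $t_L$ or $t_L+1$.
\end{itemize}
\end{theorem}

On the scale $\ln\ln L$ each window has width $\ln\frac{1+\beta}{1-\beta}$, and only $\log^*L+O(1)$ windows begin below $L$. They therefore occupy a vanishing fraction of that scale. Outside them, exactly $t_L$ rounds are necessary and sufficient.

\begin{theorem}[Rate at a fixed number of rounds]\label{thm:rate}
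Fix $t\ge1$ and put
\[
R_t(L)=\frac{I(1-1/B)\,\log_2B}{c_t\,\ln^{(t)}L},\qquad c_1=4,\quad c_t=8\ \text{ for } t\ge2 .
\]
Suppose $R/R_t(L)\to\rho\in(0,\infty)$. If $\rho<1$, GAMP outputs $x$ at iteration $t$ w.h.p. If $\rho>1$, every $(t,L^{o(1)})$-decoder outputs a wrong message w.h.p.
\end{theorem}

Rounds measure adaptivity, and we claim no lower bound on the number of arithmetic operations. Spatially coupled and Hadamard-based matrices are not covered.

\subsection{Scalar estimates}
The lower bound in part (d) of the next lemma is the divergence found in \cite{BBD}.

\begin{lemma}\label{lem:scalar}
\begin{itemize}
\item[(a)] We have $\eps(s)\le\mmse(s)\le2\eps(s)$, $\ln\eps(s)=-s/4+O(\ln(2+s))$ and $-1\le\mmse'(s)\le0$. Moreover $|\frac{d}{du}\ln\Prob(H>u)|\le C(1+|u|)$.
\item[(b)] Uniformly in $p$, $y$ and $E\le1$, the law proportional to $\Pout(y|z)\N(z|p,E)\,dz$ is sub-Gaussian about its mean with constant $C$. Also $|g|\le C(1+|p|)/E$ and $|\partial_pg|\le C/E^2$.
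\item[(c)] The process $g(P_u,Y,1-u)$, $u<1$, is a martingale for the filtration generated by $Y$ and $P$. Also $I(E)^2\le-I'(E)\le C/E^4$.
\item[(d)] $cE^{-1/2}\le I(E)\le CE^{-1/2}$ for $0<E\le E_0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) If $m$ is the posterior mean, then $\mmse=\E[1-\|m\|^2]$ and $\eps=\E[1-\max_im_i]$. The first claim follows from $(\max_i m_i)^2\le\|m\|^2\le\max_i m_i$. The tail of $H$ is at least that of $\N(0,2)$, and its density is at most $B-1$ times that of $\N(0,2)$. This gives both logarithmic estimates. Finally $\mmse'=-\E\operatorname{tr}\Sigma^2$, where $\Sigma$ is the posterior covariance \cite{PP}, and $\operatorname{tr}\Sigma\le1$.

(b) The law is a mixture of Gaussians truncated to the intervals cut out by the thresholds. Each component has second moment at most $E$ about the point of its interval closest to $p$. Let all thresholds lie in $[-\Theta,\Theta]$. If $|p|\le\Theta+1$, all these closest points are bounded. If $p>\Theta+1$, they lie in $[-\Theta,\Theta]$, except for the last interval, whose closest point is $p$. That interval carries either no weight or all the weight but $Ce^{-(p-\Theta)^2/2}$. Negative $p$ is symmetric. Hence the variance is at most $C$ and the mean is $O(1+|p|)$. The bounds on $g$ follow from $g=(\text{mean}-p)/E$ and $\partial_pg=(\text{variance}-E)/E^2$. An exponential tilt only changes $p$, so the log-moment generating function has second derivative at most $C$ everywhere.

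(c) Given $Y$, the process $P$ is a Doob transform: $dP_u=g\,du+d\widetilde P_u$, with $\widetilde P$ a Brownian motion. The heat equation for $f$ gives $\partial_ug+g\,\partial_pg+\frac12\partial_p^2g=0$. By It\^o's formula $dg=\partial_pg\,d\widetilde P_u$, and the integrand is bounded away from $u=1$. So $g$ is a martingale and $-I'=\E(\partial_pg)^2$. Now use (b) and the identity $\E\,\partial_pg=-I$.

(d) $I(E)$ is the integral of $J(p)=\sum_y(\partial_pf)^2/f$ against $\N(p|0,1-E)$. Since $1-E\ge1/B$, this density is bounded above, and bounded below near each threshold. For small $E$ and $p$ within $\sqrt E$ of a threshold, some $y$ has $|\partial_pf|\ge c/\sqrt E$, so $J(p)\ge c/E$. For the other values of $E$ use $I(E)\ge I(E_0)$, which is positive because $f(\cdot|p,E_0)$ is not constant in $p$.

For the upper bound write $z=p+\sqrt E Z$ and let $k$ be the index of the interval containing $z$. Jensen's inequality gives $EJ(p)\le\E[\E[Z|k]^2]\le1$. Suppose $p$ is at distance $d\sqrt E$ from the thresholds, with $d\ge1$. The intervals not containing $p$ contribute at most $\E[Z^2;|Z|>d]$. The remaining one has probability at least $1/2$ and, as $\E Z=0$, contributes at most twice that amount. Integrating over $p$ finishes the proof.
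\end{IEEEproof}

Parts (a) and (d) show that SE grows like a tower of exponentials:
\begin{equation}\label{tower}
\ln s_{t+1}=s_t/8+\ln\alpha+O(\ln(2+s_t)).
\end{equation}
We also need approximate solutions of SE. For numbers $\hat s_0=0$, $\hat s_j\ge0$ and $\hat E_j\in(0,1]$, consider the inequalities
\[
({\rm A}_j)\quad \hat E_j\ge\mmse(\hat s_j)-\eta,\qquad\qquad({\rm B}_j)\quad \hat s_{j+1}\le\alpha I(\hat E_j)+\eta,
\]
listed in the order ${\rm A}_0,{\rm B}_0,\dots,{\rm A}_{t-1},{\rm B}_{t-1}$.

\begin{lemma}\label{lem:se}
Assume \eqref{standing}.
\begin{itemize}
\item[(a)] $E_{j+1}\le(1-c)E_j$ and $s_{j+1}-s_j\ge cE_j$ for all $j\ge0$.
\item[(b)] If $E_t\ge1/L$, then $t\le\log^*L+C$, $s_t\le C\ln L$, and $E_j\ge c/\ln^2L$ for $j<t$.
\item[(c)] Let $E_t\ge1/L$ and $\eta\le L^{-c}$. If the inequalities up to ${\rm A}_j$ hold, then $\hat E_j\ge c/\ln^2L$. If they all hold, then $\eps(\hat s_t)\ge(1-o(1))\eps_t$.
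\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The ratio $\mmse(\alpha_0I(E))/E$ is continuous, is less than $1$ on $(0,E_0]$, and tends to $0$ with $E$. It is thus at most $1-c$, and increasing $\alpha$ only lowers it. Next, $s_1\ge c$, and Lemma~\ref{lem:scalar}(c) gives $s_{j+1}-s_j\ge\alpha I(E_0)^2(E_{j-1}-E_j)$ for $j\ge1$.

(b) Lemma~\ref{lem:scalar}(a) gives $s_t\le C\ln L$, and then $cE_j^{-1/2}\le s_{j+1}\le s_t$ bounds $E_j$. Each $s_j$ increases with $\alpha$, so it suffices to bound $t$ when $\alpha=\alpha_0$. Then $s_j\to\infty$ by (a), and \eqref{tower} gives $s_{j+1}/18\ge e^{s_j/18}$ for $j\ge C$.

(c) Both $\mmse$ and $I$ are nonincreasing. The first is $1$-Lipschitz, and $\alpha I$ is $(\ln L)^C$-Lipschitz on $[c/\ln^2L,1]$. By induction along the list, $E_j-\hat E_j$ and $\hat s_{j+1}-s_{j+1}$ are at most $\eta(\ln L)^{Ct}=\eta L^{o(1)}$. The last claim follows from the derivative bound in Lemma~\ref{lem:scalar}(a).
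\end{IEEEproof}

\section{GAMP follows state evolution to the last error}
We prove Theorem~\ref{thm:gamp}. Put $\delta=e^{-\sqrt{\ln L}}$. The cases $E_{t-1}\ge\delta$ and $E_{t-1}<\delta$ are treated separately.

\subsection{Gaussian conditioning}\label{sec:cond}
We reveal $A$ through a sequence of products, the first being $z=Ax$. Each later query is a function of $x$, $y$ and the earlier answers. Let $V\ni x$ and $U$ be the spans of the forward and transposed queries made so far. Given everything revealed, $\Pi_U^\perp A\Pi_V^\perp$ has the law it would have for an independent copy of $A$ \cite{Bolt,BM}. Complete the new part of the next answer by an independent Gaussian vector in $U$ or $V$. For a forward query $v$ or a transposed query $u$, this gives respectively
\begin{align}
Av-A\Pi_Vv-L^{-1/2}\|\Pi_V^\perp v\|\,\zeta&\in U,\label{condF}\\
A\T u-A\T\Pi_Uu-L^{-1/2}\|\Pi_U^\perp u\|\,\xi&\in V.\label{condT}
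\end{align}
Here $\zeta$ or $\xi$ is a standard Gaussian vector independent of everything before it.

\subsection{An entrywise coupling}
\begin{proposition}\label{prop}
If $E_{t-1}\ge\delta$, there is a standard Gaussian vector $\xi$, independent of $x$, such that $\|h_t-s_tx-\sqrt{s_t}\,\xi\|_\infty\le L^{-1/3}$ w.h.p.
\end{proposition}

\begin{IEEEproof}
\emph{Change of queries.} Set $E_{-1}=1$, $m_{-1}=0$, $p_{-1}=0$ and $d_{-1}=0$. Define
\[
\lambda_j=1-E_j/E_{j-1},\qquad \Delta_j=s_{j+1}-s_j,\qquad e_j=x-m_j,
\]
\[
r_j=(1-\lambda_j)e_{j-1}-e_j,\qquad d_j=g_j-g_{j-1},\qquad a_j=s_{j+1}e_j-s_je_{j-1}.
\]
Then \eqref{gamp} is equivalent to
\begin{equation}\label{incr}
\begin{aligned}
p_j&=(1-\lambda_j)p_{j-1}+\lambda_jz+(Ar_j-E_jd_{j-1}),\\
h_{j+1}&=h_j+\Delta_jx+(A\T d_j-a_j).
\end{aligned}
\end{equation}
We query $r_0,d_0,\dots,r_{t-1},d_{t-1}$ in this order. Let $\zeta_j,\xi_j$ be the Gaussian vectors supplied by \eqref{condF} and \eqref{condT}, and put $\bar\zeta_j=\sqrt{\lambda_jE_j}\,\zeta_j$ and $\bar\xi_j=\sqrt{\Delta_j}\,\xi_j$.

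\emph{The ideal process.} Define starred vectors by the same formulas, with the last term in each line of \eqref{incr} replaced by $\bar\zeta_j$ and $\bar\xi_j$ respectively. The ideal counterparts of $Ar_j$ and $A\T d_j$ are thus $E_jd^*_{j-1}+\bar\zeta_j$ and $a_j^*+\bar\xi_j$.

The first recursion now samples a Brownian bridge. The rows of $((p^*_j)_j,z,y)$ are therefore i.i.d.\ copies of $((P_{1-E_j})_j,P_1,Y)$. In the second recursion, $h_j^*$ is $s_jx$ plus an independent Brownian motion at time $s_j$. Hence $m_j^*=\E[x|h_0^*,\dots,h_j^*]$, and the sections are i.i.d.

Write $\ip uv=\E[u^*\cdot v^*]/L$. Since $(m_j^*)$ is a martingale, $\ip{e_j}{e_k}=E_{\max(j,k)}$. It follows that $x,r_0,r_1,\dots$ are orthogonal for $\ip\cdot\cdot$, and that
\[
\ip{r_j}{r_j}=\lambda_jE_j,\qquad \ip{r_j}{e_k}=-\lambda_jE_k\ind_{j\le k}.
\]
The Jacobian of $g_{\rm in}$ is the posterior covariance. Gaussian integration by parts therefore gives $\ip{\bar\xi_k}{e_j}=-\Delta_kE_j\ind_{k<j}$. With Lemma~\ref{lem:scalar}(c) we obtain
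\[
\ip{d_j}{d_k}=\Delta_k\ind_{j=k},\qquad \ip{r_j}{\bar\xi_k}=E_j\Delta_k\ind_{k=j-1}=E_j\ip{d_{j-1}}{d_k}.
\]
The score $g_k^*$ has mean zero given $p_0^*,\dots,p_k^*$, and $E_kg_k^*=\E[z-p^*_k\,|\,p_k^*,y]$. It is independent of $\zeta_j$ for $j>k$. As $\bar\zeta_j=p_j^*-(1-\lambda_j)p_{j-1}^*-\lambda_jz$, we get
\[
\ip{z}{g_k}=s_{k+1}E_k=s_{k+1}\ip x{e_k},\qquad \ip{\bar\zeta_j}{g_k}=s_{k+1}\ip{r_j}{e_k}.
\]
Combining the last two displays, for all $j,k$,
\begin{equation}\label{adjoint}
\ip z{d_k}=\ip x{a_k+\bar\xi_k},\qquad \ip{E_jd_{j-1}+\bar\zeta_j}{d_k}=\ip{r_j}{a_k+\bar\xi_k}.
\end{equation}
These are the ideal versions of the identity $(Av)\cdot u=v\cdot(A\T u)$.

\emph{Induction.} Let $\Lambda=(\ln L)/E_{t-1}$. By Lemmas~\ref{lem:scalar} and~\ref{lem:se}, the numbers $t$, $\alpha$, $s_t$, $1/\Delta_j$, $1/(\lambda_jE_j)$ and the Lipschitz constants of $g_{\rm in}$ and $g(\cdot,y,E_j)$ are at most $\Lambda^C$ for $j<t$. W.h.p.\ all entries of $z,\zeta_j,\xi_j$ are bounded by $\ln L$, so all ideal vectors have entries bounded by $\Lambda^C$. By Chebyshev's inequality, w.h.p.\ all $O(t^2)$ inner products of ideal vectors are within $\Lambda^C\sqrt L$ of their means. We work on this event.

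Suppose that all vectors computed so far, including the answers, are within $\eta$ of their ideal counterparts in supremum norm, where $L^{-1/2}\le\eta\le L^{-1/3}$. Their inner products, divided by $L$, are then within $\Lambda^C\eta$ of the values $\ip\cdot\cdot$. In particular the bases $(x,r_0,\dots)$ of $V$ and $(d_0,\dots)$ of $U$ have nearly diagonal Gram matrices, with eigenvalues at least $\Lambda^{-C}L$. This implies:
\begin{itemize}
\item[($\star$)] If the inner products of a vector with the basis of $V$ are bounded by $bL$, then its projection onto $V$ has coefficients at most $\Lambda^Cb$ in that basis. Both this projection and its image under $A$ have supremum norm at most $\Lambda^Cb$. The same holds for $U$ and $A\T$.
\end{itemize}

Let the next query be $r_j$ and put $w=Ar_j-E_jd_{j-1}-\bar\zeta_j$. By ($\star$), $\|A\Pi_Vr_j\|_\infty\le\Lambda^C\eta$ and $L^{-1/2}\|\Pi_V^\perp r_j\|=\sqrt{\lambda_jE_j}+O(\Lambda^C\eta)$. Since $d_{j-1}\in U$, \eqref{condF} shows that $w$ is within $\Lambda^C\eta$ of $U$ in supremum norm. For $k<j$,
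\[
d_k\cdot w=(A\T d_k)\cdot r_j-d_k\cdot(E_jd_{j-1}+\bar\zeta_j)=O(\Lambda^C\eta L)
\]
by \eqref{adjoint}. Now ($\star$) gives $\|w\|_\infty\le\Lambda^C\eta$.

If the next query is $d_j$, put $w=A\T d_j-a_j-\bar\xi_j$. Since $a_j\in V$, the same argument with \eqref{condT} shows that $w$ is within $\Lambda^C\eta$ of $V$. Its inner products with $x,r_0,\dots,r_j$ are $O(\Lambda^C\eta L)$ by \eqref{adjoint}. So again $\|w\|_\infty\le\Lambda^C\eta$.

By \eqref{incr} and the Lipschitz bounds, each query multiplies $\eta$ by at most $\Lambda^C$, with $C$ independent of $j$. Start from $\eta=L^{-1/2}$. As $t\le\log^*L+C$ and $\Lambda\le(\ln L)/\delta$, we have $\Lambda^{2Ct}=L^{o(1)}$, and the induction runs to the end.
\end{IEEEproof}

When $E_{t-1}\ge\delta$, Proposition~\ref{prop} provides i.i.d.\ copies $H_l$ of $H$ such that w.h.p.
\[
\#\{l:H_l>\sqrt{s_t}+b\}\le K_t\le\#\{l:H_l\ge\sqrt{s_t}-b\},\qquad b=2L^{-1/3}/\sqrt{s_t}.
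\]
By Lemma~\ref{lem:scalar}(a) and $s_t\ge c$, both bounds are binomial with parameters $L$ and $(1+o(1))\eps_t$. All three claims of Theorem~\ref{thm:gamp} follow in this case.

\subsection{The last iteration}
Now let $L^{-1+\beta}\le E_{t-1}<\delta$. Then $s_t\ge c\delta^{-1/2}$, so $L\eps_t\to0$, and we must show that $\widehat x_t=x$ w.h.p. The Lipschitz constant of $g$ may be too large for the preceding induction. We use instead that the remaining error is sparse.

Write $k=t-1$, $E=E_k$, $s=s_t$ and $e=e_k$. By Lemma~\ref{lem:se}(b), the proof of Proposition~\ref{prop} applies up to $h_k$ with $\Lambda\le C\ln^3L$. It leaves subspaces $V,U$ that satisfy ($\star$). Note that $\Lambda^C\delta^c\to0$ for all constants $c,C$. The estimates below hold w.h.p.

\emph{The forward product.} Since $\|h_k-h_k^*\|_\infty\le L^{-1/3}$, each entry of $e$ is the corresponding entry of $e_k^*$ times $1+O(L^{-1/3})$. The sections of $e_k^*$ are i.i.d.\ and bounded, with mean square norm $E$ and mean $\ell_1$ norm $2E$. Chebyshev's inequality gives
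\begin{equation}\label{sparse}
\|e\|^2=LE\,(1+O(L^{-\beta/3})),\qquad\|e\|_1\le3LE .
\end{equation}
So the inner products of $e$ with $x$, $r_j$ and $A\T d_j$, $j<k$, are bounded by $\Lambda^CLE$. By ($\star$),
\begin{equation}\label{orth}
\|\Pi_Ve\|^2\le\Lambda^CLE^2=o(\|e\|^2),\qquad \|A\Pi_Ve\|_\infty\le\Lambda^CE .
\end{equation}
Apply \eqref{condF} to $v=e$. We have $\|\zeta\|_\infty\le\ln L$ and $|d_j\cdot\zeta|\le\Lambda^C\sqrt L$. Since $LE\ge1$, the vector of $U$ in \eqref{condF} has inner products at most $\Lambda^CLE$ with the $d_j$, hence supremum norm at most $\Lambda^CE$. Therefore $Ae=\sqrt E\,(\zeta+O(\delta^{1/3}))$ entrywise.

Put $p^\circ=(1-E)z-\sqrt{E(1-E)}\,\zeta$. The rows of $(p^\circ,z,y)$ are i.i.d.\ copies of $(P_{1-E},P_1,Y)$. As $p_k=z-Ae-Eg_{k-1}$,
\begin{equation}\label{close}
\|p_k-p^\circ\|_\infty+\|Ae-(z-p^\circ)\|_\infty\le C\sqrt E\,\delta^{1/3}.
\end{equation}

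\emph{The output function.} Consider a row $\mu$ and any $p$ between $p_{k,\mu}$ and $p^\circ_\mu$, so that $|p-z_\mu|\le2\sqrt E\ln L$. Call the row \emph{active} if $z_\mu$ is within $4\sqrt E\ln L$ of a threshold. By Markov's inequality at most $M\sqrt E\ln^2L$ rows are active.

On the interval containing $z_\mu$, the function $\Pout(y_\mu|\cdot)$ equals a constant that is at least $c$. For an inactive row, Gaussian tails then give $|g(p,y_\mu,E)|\le L^{-2}$. For any row they give $f=f(y_\mu|p,E)\ge e^{-C\ln^2L}$. By Jensen's inequality, the mean of $(z-p)^2/(4E)$ under the law of Lemma~\ref{lem:scalar}(b) is at most $\ln(\sqrt2/f)$. Hence $|g|\le C(\ln L)/\sqrt E$ and $|\partial_pg|\le C(\ln^2L)/E$.

Let $u=g_k/s$. These bounds and $s\ge c\alpha/\sqrt E$ give
\begin{equation}\label{usmall}
\|u\|\le\Lambda^CE^{1/4}\sqrt L\le\delta^{1/5}\sqrt L .
\end{equation}
With \eqref{close} they also show that $(Ae)\cdot g_k$ differs from $(z-p^\circ)\cdot g(p^\circ,y,E)$ by at most $\Lambda^C\delta^{1/3}M\sqrt E$. The latter is a sum of $M$ i.i.d.\ terms of the form $Z\,\E[Z|P_{1-E},Y]$, with $Z$ standard Gaussian. Each has mean $EI(E)\ge c\sqrt E$ and second moment at most $3$. Since $ME\to\infty$, the sum equals $(1+o(1))MEI(E)=(1+o(1))sLE$. By \eqref{sparse},
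\begin{equation}\label{gain}
(Ae)\cdot u=(1+o(1))\|e\|^2 .
\end{equation}

\emph{The transposed product.} The forward queries now span $V+\mathbb{R}e$. By \eqref{condT},
\[
A\T u=w+v+\kappa e,\qquad w=A\T\Pi_Uu+L^{-1/2}\|\Pi_U^\perp u\|\,\xi,
\]
for some $v\in V$ and $\kappa\in\mathbb{R}$. From \eqref{usmall} and ($\star$) we get $\|w\|_\infty\le\Lambda^C\delta^{1/5}$. The operator norm of $A$ is at most $C\sqrt\alpha$, so $\|v+\kappa e\|\le\Lambda^C\delta^{1/5}\sqrt L$. By \eqref{orth}, $e$ is nearly orthogonal to $V$, so $\|v\|\le2\|v+\kappa e\|$. Then ($\star$) gives $\|v\|_\infty\le\Lambda^C\delta^{1/5}$.

Thus $\|A\T u-\kappa e\|_\infty=o(1)$. Take the inner product with $e$ and use \eqref{gain} and $\|e\|_1\le4\|e\|^2$. This yields $\kappa=1+o(1)$. Since $\|e\|_\infty\le1$,
\[
h_t/s=A\T u+m_k=e+m_k+o(1)=x+o(1)
\]
uniformly over the entries. Hence $\widehat x_t=x$, which completes the proof of Theorem~\ref{thm:gamp}.

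\section{State evolution as a lower bound}
We prove Theorem~\ref{thm:conv}. The idea is that the message and the codeword interact through only one scalar per query. Once these scalars are frozen, the decoder faces two independent estimation problems with product posteriors, and these are the two halves of SE.

\subsection{The law of the answers}
We may assume that the decoder is deterministic and makes exactly $q$ queries of each type in each round. We may also assume that the queries of each type are orthonormal: orthogonalize them, and replace a redundant query by any new direction. The hypothesis gives $E_t\ge\eps_t\ge1/L$. By Lemma~\ref{lem:se}(b), the number of queries is $n=2tq\le L^{1-\beta+o(1)}$.

Put $G=\sqrt LA$. In this section $V$ and $U$ are the spans of the decoder's earlier queries, so $x$ is no longer included in $V$. The decoder can compute $\Pi_UGv$ and $\Pi_VG\T u$ from earlier answers. We therefore take the answers to be $\Pi_U^\perp Gv$ and $\Pi_V^\perp G\T u$.

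To avoid singular laws we perturb the codeword. Let $\sigma=L^{-2}$ and $\bar x=\sqrt{(1-\sigma^2)/L}\;x$. Replace $z$ by $G\bar x+\sigma w$, with $w$ an independent standard Gaussian vector. Some entry crosses a threshold with probability at most $CM\sigma=o(1)$, so it suffices to treat the perturbed model. In it, $z$ is the product of the Gaussian matrix $[G,w]$ with the unit vector $(\bar x,\sigma)$.

For the forward queries $v_k$ made so far, let
\[
\theta_k=\bar x\cdot v_k,\qquad D=1-\sum_k\theta_k^2\ge\sigma^2,\qquad \nu=\Pi_U^\perp\Big(z-\sum_k\theta_kGv_k\Big).
\]
These are functions of $x$, $z$, $y$ and the answers, since in $\nu$ each $Gv_k$ may be replaced by the answer to $v_k$. Given $x$ and $z$, the product $G\T u$ determines $w\cdot u$. The conditioning of Section~\ref{sec:cond} thus applies to $[G,w]$. Given $x,z,y$ and the past, the answer to the next query has law
\begin{align}
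\text{forward query } v:&\quad \N\big((\theta/D)\,\nu,\ (1-\theta^2/D)\,\Pi_U^\perp\big),&\theta&=\bar x\cdot v,\label{lawF}\\
\text{transposed query } u:&\quad \N\big(b\,\Pi_V^\perp\bar x,\ \Pi_V^\perp(I_N-\bar x\bar x\T/D)\Pi_V^\perp\big),& b&=u\cdot\nu/D.\label{lawT}
\end{align}
In \eqref{lawF} we have $1-\theta^2/D\ge\sigma^2$. On $V^\perp$, the covariance in \eqref{lawT} has one eigenvalue $\sigma^2/D\in[\sigma^2,1]$, and the others equal $1$.

\subsection{A decoupled model}
Let $\omega\in\mathbb{R}^n$ collect the scalars $\theta_k$ and $b_i$ of all queries. Let $\mathcal{B}$ be the event that $z$ and all answers have norm at most $L$. It holds w.h.p., and on it $\|\omega\|_\infty\le L^C$. Round each coordinate of $\omega$ towards zero to a multiple of $L^{-C_1}$, where $C_1$ is a large constant. The result $\hat\omega=(\hat\theta,\hat b)$ takes at most $L^{Cn}$ values on $\mathcal{B}$, all with $\sum_k\hat\theta_k^2\le1-\sigma^2$.

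For each such deterministic $\hat\omega$ we define a model $\Q_{\hat\omega}$. It consists of two independent parts.
\begin{itemize}
\item The vectors $\zeta_k\in\mathbb{R}^M$ are independent and standard Gaussian. The vector $z$ is $\sum_k\hat\theta_k\zeta_k$ plus independent Gaussian noise of variance $1-\sum_k\hat\theta_k^2$ per entry, and $y\sim\Pout(\cdot|z)$.
\item The message $x$ is uniform, and $\xi_i\in\mathbb{R}^N$ is $\hat b_i\bar x$ plus independent standard Gaussian noise.
\end{itemize}
The decoder receives $y$. Its $k$th forward query is answered by $\Pi_U^\perp\zeta_k$ and its $i$th transposed query by $\Pi_V^\perp\xi_i$. We define $\omega$ and $\mathcal{B}$ from $x,z,y$ and the answers as before. Let $\mathcal{C}_{\hat\omega}$ be the event that $\mathcal{B}$ holds and $\omega$ rounds to $\hat\omega$.

The triple $(x,z,y)$ has the same law in both models. Under $\Q_{\hat\omega}$ the conditional laws of the answers are \eqref{lawF} and \eqref{lawT} with two changes: $\omega$ is replaced by $\hat\omega$, and the covariance in \eqref{lawT} is replaced by $\Pi_V^\perp$. The second change lowers the density by a factor of at most $1/\sigma$. On $\mathcal{C}_{\hat\omega}$ the first changes each density by a factor of at most $2$, if $C_1$ is large enough. Indeed all norms, dimensions and inverse variances involved are polynomial in $L$, so the log-densities are $L^C$-Lipschitz along the segment from $\omega$ to $\hat\omega$.

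Multiplying the $n$ conditional densities and summing over $\hat\omega$, we obtain for every event $\mathcal{E}$ determined by $x,z,y$ and the answers
\begin{equation}\label{change}
\Prob(\mathcal{E}\cap\mathcal{B})\le L^{Cn}\max_{\hat\omega}\Q_{\hat\omega}(\mathcal{E}\cap\mathcal{C}_{\hat\omega}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $\mathcal{E}$ be the event that the output has fewer than $(1-\gamma)L\eps_t$ wrong sections. Fix $\hat\omega$, number the rounds $0,\dots,t-1$, and define
\[
\hat E_j=1-\sum_{k\text{ in rounds}\,\le j}\hat\theta_k^2,\qquad \hat s_j=\frac1L\sum_{i\text{ in rounds}\,<j}\hat b_i^2 .
\]
Under $\Q_{\hat\omega}$, the vectors $\xi_i$ of the rounds before $j$ amount to a single Gaussian observation of $x$ at signal-to-noise ratio $(1-\sigma^2)\hat s_j\le\hat s_j$.

We use the following standard bound, proved with a $1/2$-net. If every unit linear functional of a centered vector $X$ is sub-Gaussian with constant $\tau$, and $S$ is a fixed subspace of dimension at most $n$, then
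\begin{equation}\label{net}
\Pr(\|\Pi_SX\|>r)\le5^n e^{-cr^2/\tau^2}.
\end{equation}
Take $\eta=L^{-\beta/3}$ in the inequalities ${\rm A}_j$ and ${\rm B}_j$. There are three cases.

\emph{All inequalities hold.} Lemma~\ref{lem:se}(c) gives $\eps(\hat s_t)\ge(1-o(1))\eps_t$. The output is a function of $y$ and of the $\zeta_k$ and $\xi_i$. Given these, the sections of $x$ are independent, and each is decoded wrongly with at least the probability of the maximum a posteriori rule. The number of errors therefore stochastically dominates a binomial variable with parameters $L$ and $\eps(\hat s_t)$. By Chernoff's bound, $\Q_{\hat\omega}(\mathcal{E})\le e^{-cL\eps_t}$.

\emph{The first violated inequality is ${\rm A}_j$.} Condition on $z$, $y$, all the $\zeta_k$, and the $\xi_i$ of the rounds before $j$. This fixes the span $V$ of the forward queries up to round $j$, and the sections of $x$ remain independent. Let $m$ be the conditional mean of $x$. On $\mathcal{C}_{\hat\omega}$,
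\[
1-\mmse(\hat s_j)+\eta<1-\hat E_j\le\frac{\|\Pi_Vx\|^2}{L}\le\frac{\|m\|^2}L+\frac{2\|\Pi_V(x-m)\|}{\sqrt L}.
\]
The first term on the right is an average of i.i.d.\ variables in $[0,1]$ with mean at most $1-\mmse(\hat s_j)$. Apply Hoeffding's inequality to it, and apply \eqref{net} conditionally to the second term. This gives $\Q_{\hat\omega}(\mathcal{C}_{\hat\omega})\le2\cdot5^ne^{-c\eta^2L}$.

\emph{The first violated inequality is ${\rm B}_j$.} By Lemma~\ref{lem:se}(c), $\hat E_l\ge c/\ln^2L$ for $l\le j$. Put
\[
\hat p_l=\sum_{k\text{ in rounds}\,\le l}\hat\theta_k\zeta_k,\qquad \nu_l=\frac{z-\hat p_l}{\hat E_l},\qquad \hat g=g(\hat p_j,y,\hat E_j).
\]
The rows of $((\hat p_l)_l,z,y)$ are i.i.d.\ copies of $((P_{1-\hat E_l})_l,P_1,Y)$. Let $U_l$ be the span of the transposed queries of round $l$. On $\mathcal{C}_{\hat\omega}$, every query $u_i$ of that round satisfies $|\hat b_i-u_i\cdot\nu_l|\le1/L$, again for $C_1$ large. The spaces $U_l$ are mutually orthogonal, so
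\begin{equation}\label{snr}
\sqrt{L\hat s_{j+1}}\le1+\Big(\sum_{l\le j}\|\Pi_{U_l}\nu_l\|^2\Big)^{1/2}\le1+\|\hat g\|+\sum_{l\le j}\|\Pi_{U_l}(\nu_l-\hat g)\| .
\end{equation}

To bound the $l$th term, condition on $x$, $y$, all the $\xi_i$, and the $\zeta_k$ of the rounds up to $l$. This fixes $U_l$, and the entries of $\nu_l-\hat g$ are independent. They are centered, since $\nu_l$ has conditional mean $g(\hat p_l,y,\hat E_l)$ and so does $\hat g$ by Lemma~\ref{lem:scalar}(c). They are also sub-Gaussian with constant $(\ln L)^C$. Indeed $z_\mu$ is conditionally sub-Gaussian by Lemma~\ref{lem:scalar}(b). The entry $\hat p_{j,\mu}$ is an affine function of $z_\mu$ with slope in $[0,1]$, plus independent Gaussian noise of variance at most $1$. Finally $g(\cdot,y_\mu,\hat E_j)$ is $(\ln L)^C$-Lipschitz.

The entries of $\hat g$ are i.i.d.\ with mean square $I(\hat E_j)$, and are sub-Gaussian with constant $(\ln L)^C$ by Lemma~\ref{lem:scalar}(b). Let $C_2$ be a large constant. By \eqref{net} and Bernstein's inequality,
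\[
\|\hat g\|^2\le L\big(\alpha I(\hat E_j)+\eta/2\big),\qquad \|\Pi_{U_l}(\nu_l-\hat g)\|\le\frac{\eta\sqrt L}{(\ln L)^{C_2}}\quad(l\le j),
\]
except with probability $(t+1)5^n\exp(-\eta^2L/(\ln L)^C)$. Since $\alpha I(\hat E_j)\le(\ln L)^C$, inserting these bounds into \eqref{snr} would give ${\rm B}_j$. So $\mathcal{C}_{\hat\omega}$ is contained in the exceptional event.

The three cases and \eqref{change} give
\[
\Prob(\mathcal{E})\le o(1)+e^{Ctq\ln L}\Big(e^{-cL\eps_t}+e^{-L^{1-2\beta/3-o(1)}}\Big).
\]
This tends to zero because $t=o(\ln L)$, $q\ln^2L\le L\eps_t$ and $q\le L^{1-\beta}$. No constant depends on the decoder, so Theorem~\ref{thm:conv} is proved.

\section{Counting the rounds}
\subsection{Fixed rate: proof of Theorem~\ref{thm:rounds}}
Choose $\alpha_0$ strictly between $\alpha_{\rm GAMP}$ and $\alpha$, and write $t=t_L$. Lemma~\ref{lem:se}(b) gives $t\le\log^*L+C$. Conversely $s_t\ge c\ln L$, while \eqref{tower} gives $s_{j+1}\le e^{s_j}$ for $j\ge C$. Hence $t\ge\log^*L-C$.

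By definition $L\eps_{t-1}\ge L^\beta$. Part (a) is then Theorem~\ref{thm:conv} for $t-1$ rounds, applied with exponent $1/2$ in place of $\beta$. Outside the windows we have $L\eps_t<L^{-\beta}$, so (b) follows from Theorem~\ref{thm:gamp}.

For (c) it remains to treat the case $L^{-\beta}\le L\eps_t<L^\beta$, in which $s_t$ is of order $\ln L$. Write $s_j[M']$ and $\eps_j[M']$ for SE with $M'$ rows, and let $M_0=\lceil\alpha_0L\rceil$. Monotonicity gives $s_{t-1}[M_0]\le(M_0/M)\,s_{t-1}[M]$. By \eqref{tower},
\[
s_t[M_0]\le(\ln L)^{\alpha_0/\alpha+o(1)},
\]
so $L\eps_t[M_0]\ge L^\beta$ for large $L$. Let $M'\in[M_0,M)$ be the largest integer with $L\eps_t[M']\ge L^\beta$.

SE with $M'+1$ rows satisfies all the inequalities ${\rm A}_j,{\rm B}_j$ for the ratio $M'/L$, with $\eta=L^{-1/2}$. Indeed the extra row adds at most $s_t[M]/M'$ to each $s_{j+1}$. Lemma~\ref{lem:se}(c) then gives
\[
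\eps_t[M']\le2\eps_t[M'+1]\le2L^{-1+\beta}.
\]
Consequently $s_{t+1}[M']\ge cL^{(1-\beta)/2}$ and $L\eps_{t+1}[M']\to0$. By Theorem~\ref{thm:gamp}, GAMP on the first $M'$ rows outputs $x$ at iteration $t+1$ w.h.p.

\subsection{Fixed number of rounds: proof of Theorem~\ref{thm:rate}}
Here \eqref{standing} holds for large $L$, and $s_1=\alpha I(E_0)=(c_t/\rho+o(1))\ln^{(t)}L$. For $t=1$ we get $\eps_1=L^{-1/\rho+o(1)}$, and both claims follow from Theorems~\ref{thm:gamp} and~\ref{thm:conv}.

Let $t\ge2$. Since $\ln\alpha=o(s_1)$, relation \eqref{tower} becomes $\ln s_{j+1}=(1/8+o(1))s_j$ for $j\ge1$. In particular
\[
s_2=(\ln^{(t-1)}L)^{1/\rho+o(1)}.
\]
If $\rho>1$, induction gives $s_j=o(\ln^{(t-j+1)}L)$ for $2\le j\le t$. Then $\eps_t=L^{-o(1)}$ and Theorem~\ref{thm:conv} applies.

If $\rho<1$, induction gives $s_j/\ln^{(t-j+1)}L\to\infty$ for $2\le j\le t$, so $L\eps_t\to0$. Starting from $s_1=o(\ln^{(t-1)}L)$, induction also gives $s_j=o(\ln^{(t-j)}L)$ for $1\le j<t$. Thus $\eps_{t-1}=L^{-o(1)}$, and Theorem~\ref{thm:gamp} shows that $\widehat x_t=x$ w.h.p.

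\end{document}
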